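# Optimal residual bounds for strictly pseudocontractive mappings in CAT(0) spaces: a threshold at k = 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study self-mappings of complete CAT(0) spaces that satisfy $d^2(Tx,Ty)\le d^2(x,y)+k[d(x,Tx)+d(y,Ty)]^2$ and have a fixed point within distance one of a given point. We determine the smallest residual $d(x,Tx)$ that a deterministic method can guarantee, in all such spaces, at one of $N$ evaluation points. For $1/2\le k<1$ it equals $2/((1-k)\sqrt N)$, the same value as for the larger class of $\Delta$-demiclosed $k$-demimetric mappings. For $0\le k<1/2$ it equals $\min\{1/(N\sqrt{1-2k}),1/\sqrt N\}$ up to an absolute factor, although the mappings may be discontinuous. The latter order is attained by the single-mapping case of an algorithm of Aremu, Izuchukwu, Ugwunnadi and Mewomo. The lower bounds hold already in $\ell^2$.

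**Keywords:** strictly pseudocontractive mappings, demimetric mappings, CAT(0) spaces, Halpern iteration, lower complexity bounds

**MSC:** 47H09, 47H10, 47J25, 65Y20

## 1 Introduction

Let $(X,d)$ be a complete CAT(0) space. For a mapping $T:X\to X$, write $F(T)$ for its fixed point set and $\rho(x)=d(x,Tx)$ for its *residual* at $x$. We call $T$:

(i) *nonexpansive*, if $d(Tx,Ty)\le d(x,y)$ for all $x,y\in X$;

(ii) *$k$-strictly pseudocontractive*, where $0\le k<1$, if
$$d^2(Tx,Ty)\le d^2(x,y)+k[\rho(x)+\rho(y)]^2\quad\text{for all }x,y\in X;\tag{1.1}$$

(iii) *$k$-demimetric*, where $k<1$, if $F(T)\ne\emptyset$ and
$$d^2(Tx,p)\le d^2(x,p)+k\rho(x)^2\quad\text{for all }x\in X,\ p\in F(T).\tag{1.2}$$

Condition (1.1) is the metric version, due to Başarır and Şahin [1], of the strict pseudocontractions of Browder and Petryshyn [2]. It allows discontinuities for every $k>0$. For instance, on $[0,1]$ let $Tx=0$ for $x<1$ and $T1=a$, where $0<a\le\sqrt k(1-a)$. A different metric version, whose members are Lipschitz, is studied in [3]. Our results concern (1.1).

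Demimetric mappings originate with Takahashi [4]. Aremu, Izuchukwu, Ugwunnadi and Mewomo [5] carried them over to CAT(0) spaces, in a form equivalent to (1.2), and described them as a generalization of class (ii). (The last term of (1.1) is printed there as $d(x,Ty)$; we read it as $d(y,Ty)$, as in [1].) Their algorithm treats finitely many mappings and convex functions. With one mapping defined on all of $X$, the zero function and constant weights, it becomes
$$\begin{cases}v_n=(1-t_n)x_n\oplus t_nu,\\ x_{n+1}=(1-\tau)v_n\oplus\tau Tv_n.\end{cases}\tag{1.3}$$
In their notation $\tau=(1-\alpha)\gamma^{(1)}(1-\lambda)$, and their result reads as follows.

**Theorem 1.1** (special case of [5, Corollary 3.7]). *Let $T$ be $\Delta$-demiclosed and $k$-demimetric, with $0\le k<1$ and $0<\tau<1-k$. If $t_n\in[0,1]$, $t_n\to0$ and $\sum t_n=\infty$, then the sequence $\{x_n\}$ in (1.3) converges to a fixed point of $T$.*

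We ask how much can be added to this statement in the way of a rate, and whether anything is lost in passing from (1.1) to (1.2).

For nonexpansive mappings, Halpern-type iterations have residual $O(1/N)$ after $N$ steps. This was shown by Sabach and Shtern [6] and Lieder [7], and in geodesic spaces by Cheval, Kohlenbach and Leuştean [8]. Park and Ryu [9] proved an exactly matching lower bound in Hilbert spaces. The rate extends to Browder–Petryshyn mappings for every $k<1$, because $kI+(1-k)T$ is then nonexpansive [2].

More recently, Diakonikolas [10] obtained the order $1/N$ for a class of Lipschitz mappings whose expansion is controlled by the residual. Bravo, Cominetti and Lee [11] optimized the Halpern iteration for Lipschitz mappings. All these results concern continuous mappings. Under (1.1) with $k>0$, the best bound known to us is of order $1/\sqrt N$. It comes from the classical estimate for the Mann iteration (see [12]) and uses only (1.2).

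To state our result, fix $X$, $u\in X$, $k$ and $N\ge1$. A *method* is any deterministic rule that chooses points $q_1,\dots,q_N\in X$, where $q_n$ may depend on these data and on $Tq_1,\dots,Tq_{n-1}$. Put
$$\mathcal E_N(k)=\sup_{X,u}\ \inf_{\text{methods}}\ \sup_T\ \min_{1\le n\le N}\rho(q_n),$$
where $T$ ranges over the $k$-strictly pseudocontractive self-mappings of $X$ having a fixed point within distance $1$ of $u$. Define $\mathcal D_N(k)$ in the same way for $\Delta$-demiclosed $k$-demimetric mappings.

**Theorem 1.2.** *There is an absolute constant $C$ such that the following hold for all $N\ge1$.*

(a) *If $0\le k<1/2$, then*
$$\min\Big\{\frac1{N\sqrt{1-2k}},\frac1{\sqrt N}\Big\}\le\mathcal E_N(k)\le C\min\Big\{\frac1{N\sqrt{1-2k}},\frac1{\sqrt N}\Big\}.$$
*The upper bound is achieved by the points $v_n$ of (1.3) with $\tau=1/4$ and $t_n=2/(n+1)$.*

(b) *If $1/2\le k<1$, then $\mathcal E_N(k)=\dfrac{2}{(1-k)\sqrt N}$.*

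(c) *If $-1\le k<1$, then $\mathcal D_N(k)=\dfrac{2}{(1-k)\sqrt N}$.*

*All the lower bounds hold with $X=\ell^2$.*

Thus, for $k\ge1/2$, the two-point inequality (1.1) gives no advantage over (1.2) in the worst case. For $k<1/2$ it doubles the exponent, and (1.3) attains the optimal order without knowing $k$ or $N$.

The main difficulty is the upper bound in (a). The usual approach estimates $d(v_{n+1},v_n)$ recursively. Under (1.1), each step of that recursion adds an error of order $\rho(v_n)^2$ to the squared distance, which a contraction factor $1-O(1/n)$ cannot absorb. We follow instead the variance of a moving block of about $\sqrt N$ iterates. A variational lemma (Lemma 3.3), proved with an auxiliary proximal point iteration, turns control of this variance into control of the residuals.

## 2 Preliminaries

We refer to [13] for CAT(0) spaces. The point $(1-t)x\oplus ty$ lies on the geodesic from $x$ to $y$, at distance $td(x,y)$ from $x$. A mapping is *$\Delta$-demiclosed* if the $\Delta$-limit of every bounded $\Delta$-convergent sequence with $\rho(x_n)\to0$ is a fixed point. We shall verify this property only in $\ell^2$, where $\Delta$-convergence is weak convergence.

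We call $\varphi:X\to[0,\infty)$ *strongly convex* if it is continuous and
$$\varphi((1-t)x\oplus ty)\le(1-t)\varphi(x)+t\varphi(y)-t(1-t)d^2(x,y)$$
for all $x,y\in X$ and $t\in[0,1]$. Every function $d^2(a,\cdot)$ is strongly convex. Hence so is $\sum_jw_jd^2(y_j,\cdot)$, whenever $\{y_j\}$ is bounded, $w_j\ge0$ and $\sum_j w_j=1$. Writing $S_\tau x=(1-\tau)x\oplus\tau Tx$ for $\tau\in[0,1]$, we also have
$$d^2(S_\tau x,y)\le(1-\tau)d^2(x,y)+\tau d^2(Tx,y)-\tau(1-\tau)\rho(x)^2.\tag{2.1}$$

**Lemma 2.1** (Cauchy–Schwarz inequality, [14]). *For $a,b\in X$, the function $d^2(a,\cdot)-d^2(b,\cdot)$ is Lipschitz with constant $2d(a,b)$.*

**Lemma 2.2** ([13, Proposition 2.2.17]). *A strongly convex function $\varphi$ has a unique minimizer $b$, and $\varphi(y)\ge\varphi(b)+d^2(b,y)$ for all $y\in X$.*

The next two lemmas are standard. We include their short proofs.

**Lemma 2.3.** *Let $\Phi$ be strongly convex with minimum $0$, let $s>0$, and let $Jw$ be the minimizer of $d^2(w,\cdot)+s\Phi$. Then, for all $w,q\in X$,*
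$$(1+s)d^2(Jw,q)+s\Phi(Jw)\le d^2(w,q)+s\Phi(q),\tag{2.2}$$
$$(1+s)\Phi(Jw)\le\Phi(w).\tag{2.3}$$

*Proof.* Lemma 2.2, applied to $(d^2(w,\cdot)+s\Phi)/(1+s)$, gives (2.2). Let $b$ minimize $\Phi$ and put $t=s/(1+s)$, so that $s(1-t)=t$. Taking $q=(1-t)w\oplus tb$ in (2.2) gives
$$s\Phi(Jw)\le t^2d^2(w,b)+s(1-t)\Phi(w)-st(1-t)d^2(w,b)=\frac{s}{1+s}\Phi(w).\qquad\square$$

**Lemma 2.4.** *Let $T$ be $k$-demimetric, $p\in F(T)$ and $\tau\in[0,1]$. Then $\rho(x)\le2d(x,p)/(1-k)$, so that $T$ maps bounded sets to bounded sets. Moreover,*
$$d^2(S_\tau x,p)\le d^2(x,p)-\tau(1-k-\tau)\rho(x)^2.\tag{2.4}$$

*Proof.* The first claim follows from $(\rho(x)-d(x,p))^2\le d^2(Tx,p)$ and (1.2). The second follows from (2.1) and (1.2). $\square$

A $k$-strictly pseudocontractive mapping with a fixed point is $k$-demimetric, so Lemma 2.4 applies to it.

## 3 Main results

For $0\le k<1/2$ we write $\eta=1-2k$. We first observe that the value $k=1/2$ already governs the existence of fixed points.

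**Proposition 3.1.** *If $X$ is bounded and $k<1/2$, then every $k$-strictly pseudocontractive mapping $T:X\to X$ has a fixed point.*

*Proof.* Choose $z_1\in X$, let $z_{i+1}=S_\eta z_i$, and let $\Lambda$ be a Banach limit. Put $\sigma^2=\Lambda_i\rho(z_i)^2$. The function $\varphi(y)=\Lambda_i d^2(z_i,y)$ is strongly convex; let $b$ be its minimizer. By (2.1) and shift invariance,
$$\varphi(y)+2k\sigma^2\le\Lambda_i d^2(Tz_i,y).$$
Taking $y=Tb$ and using Lemma 2.2 and (1.1), we get
$$\varphi(b)+\rho(b)^2+2k\sigma^2\le\varphi(b)+2k\sigma^2+2k\rho(b)^2.$$
Hence $\rho(b)=0$. $\square$

This is the Banach limit technique used by Kocourek, Takahashi and Yao [15]. In a Hilbert space the proposition follows from their theorem, since $S_\eta$ is then a generalized hybrid mapping.

**Example 3.2.** Let $X$ be the closed unit ball of $\ell^2$ and $\{e_m\}$ the standard basis. Put $Tx=e_m$, where $m$ is the least index with $\|x-e_m\|\ge1$. Such an index exists: this is clear for $x=0$, and otherwise $\|x-e_m\|^2\to1+\|x\|^2>1$. Then $\rho\ge1$ and
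$$\|Tx-Ty\|^2\le2\le\tfrac12[\rho(x)+\rho(y)]^2.$$
So $T$ is $\frac12$-strictly pseudocontractive and has no fixed point.

The next lemma is the only place where the strict inequality $k<1/2$ is needed for the rate.

**Lemma 3.3.** *Let $T$ be $k$-strictly pseudocontractive, with $k<1/2$ and $F(T)\neq\emptyset$. Let $\Phi$ be strongly convex and bounded on bounded sets, with minimum $0$. Then, for every $K>0$,*
$$\sup_{z\in X}\Big\{\Phi(Tz)-\Phi(z)-K\rho(z)^2-\frac{\eta}{4K}\Phi(z)\Big\}\ge0.$$

*Proof.* Put $\varepsilon=\eta/2$, $\mu=\eta/(2K)$ and $s=\varepsilon\mu$, and let $J$ be as in Lemma 2.3. Fix $p\in F(T)$ and define
$$z_1=p,\qquad z_{i+1}=JS_\varepsilon z_i.$$
Since $\varepsilon\le1-k$, (2.2) and (2.4) give
$$(1+s)d^2(z_{i+1},p)\le d^2(z_i,p)+s\Phi(p).$$
By induction $d^2(z_i,p)\le\Phi(p)$. Thus $\{z_i\}$ and $\{Tz_i\}$ are bounded.

Let $\mathbb E_i$ denote the average over $1\le i\le M$, and put
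$$\sigma^2=\mathbb E_i\,\rho(z_i)^2,\qquad G=\mathbb E_i\,[\Phi(Tz_i)-\Phi(z_i)].$$
Below, $o(1)$ refers to $M\to\infty$. By (2.2) and (2.1),
$$d^2(z_{i+1},q)+s\Phi(z_{i+1})\le(1-\varepsilon)d^2(z_i,q)+\varepsilon d^2(Tz_i,q)-\varepsilon(1-\varepsilon)\rho(z_i)^2+s\Phi(q).$$
Average over $i$. Replacing $z_{i+1}$ by $z_i$ on the left changes the average by $O(1/M)$, uniformly for $q$ in a bounded set. After division by $\varepsilon$, we obtain
$$\mathbb E_i\,d^2(z_i,q)+(1-\varepsilon)\sigma^2\le\mathbb E_i\,d^2(Tz_i,q)+\mu\,[\Phi(q)-\mathbb E_i\Phi(z_i)]+o(1).$$
Take first $q=z_j$ and then $q=Tz_j$, and average over $j$:
$$\begin{aligned}\mathbb E_i\mathbb E_j\,d^2(z_i,z_j)+(1-\varepsilon)\sigma^2&\le\mathbb E_i\mathbb E_j\,d^2(Tz_i,z_j)+o(1),\\ \mathbb E_i\mathbb E_j\,d^2(z_i,Tz_j)+(1-\varepsilon)\sigma^2&\le\mathbb E_i\mathbb E_j\,d^2(Tz_i,Tz_j)+\mu G+o(1).\end{aligned}$$
When these inequalities are added, the mixed terms cancel. By (1.1),
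$$\mathbb E_i\mathbb E_j\,d^2(Tz_i,Tz_j)\le\mathbb E_i\mathbb E_j\,d^2(z_i,z_j)+4k\sigma^2.$$
Since $2(1-\varepsilon)-4k=\eta$, it follows that $\mu G\ge\eta\sigma^2-o(1)$. That is,
$$G\ge2K\sigma^2-o(1).\tag{3.1}$$

On the other hand, (2.3) and convexity give
$$(1+s)\Phi(z_{i+1})\le(1-\varepsilon)\Phi(z_i)+\varepsilon\Phi(Tz_i).$$
Averaging and dividing by $\varepsilon$, we get
$$G\ge\frac{\eta}{2K}\,\mathbb E_i\Phi(z_i)-o(1).\tag{3.2}$$
By the mean of (3.1) and (3.2), the expression in the statement has average at least $-o(1)$ over $z_1,\dots,z_M$. This proves the lemma. $\square$

In the next lemma and theorem we fix $\tau\in(0,1-k)$ and write
$$\delta=1-k-\tau,\qquad\kappa=\frac{3}{\tau\delta\eta}.$$
Since $\tau\delta\le1/4$, we have $\kappa\ge12$.

**Lemma 3.4.** *Let $T$ be as in Lemma 3.3. Let $\{y_j\}$ be bounded, let $w_j\ge0$ with $\sum_j w_j=1$, and put*
$$\varphi=\sum_jw_jd^2(y_j,\cdot),\qquad\psi=\sum_jw_jd^2(Ty_j,\cdot),\qquad r^2=\sum_jw_j\rho(y_j)^2.$$
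*Let $b$ minimize $\varphi$. Suppose that $L:X\to\mathbb R$ is $\ell$-Lipschitz and*
$$\tau\,[\varphi(y)-\psi(y)+(1-\tau)r^2]\le L(y)\quad\text{for all }y\in X.\tag{3.3}$$
*Then $\frac{\tau\delta}{2}r^2\le L(b)+\kappa\ell^2$.*

*Proof.* Put $\Phi=\varphi-\varphi(b)$ and $a=\ell/\tau$. Fix $z\in X$ and write $\rho=\rho(z)$. By (1.1) and Minkowski's inequality,
$$\psi(Tz)\le\varphi(z)+k(r+\rho)^2.$$
By Lemma 2.2, $d(Tz,b)\le\rho+\sqrt{\Phi(z)}$. Hence (3.3) at $y=Tz$ yields
$$\Phi(Tz)-\Phi(z)\le-\delta r^2+2kr\rho+k\rho^2+a\rho+a\sqrt{\Phi(z)}+L(b)/\tau.$$
Since $2k\le1$ and $\delta\le1$, we have
$$2kr\rho+k\rho^2\le\frac{\delta r^2}2+\frac{\rho^2}{\delta},\qquad a\rho\le\frac{\rho^2}\delta+\frac{\delta a^2}4,\qquad a\sqrt{\Phi(z)}\le\frac{\eta\delta}8\Phi(z)+\frac{2a^2}{\eta\delta}.$$
Therefore, for every $z\in X$,
$$\Phi(Tz)-\Phi(z)-\frac2\delta\rho(z)^2-\frac{\eta\delta}8\Phi(z)\le-\frac{\delta r^2}2+\frac{3a^2}{\eta\delta}+\frac{L(b)}\tau.$$
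By Lemma 3.3 with $K=2/\delta$, the right-hand side is nonnegative. Multiplying it by $\tau$ gives the claim. $\square$

**Theorem 3.5.** *Let $X$ be a complete CAT(0) space and let $T:X\to X$ be $k$-strictly pseudocontractive with $k<1/2$. Let $u\in X$, $p\in F(T)$ and $R=d(u,p)$. Let $\{v_n\}$ be generated by (1.3) with $0<\tau<1-k$ and $t_n=2/(n+1)$. Then, for every $N\ge1$,*
$$\sum_{N/2\le n\le N}d^2(v_n,Tv_n)\le R^2\min\Big\{\frac3{\tau\delta},\ \frac{10^8}{(\tau\delta)^2(1-2k)N}\Big\}.\tag{3.4}$$

*Proof.* Write $\rho_n=\rho(v_n)$. We have $v_1=u$. By (2.4) and the convexity of balls, $d(v_n,p)\le R$ for all $n$. Hence $d(v_n,u)\le2R$.

**Step 1: the first bound.** By (2.4) and the inequality $d^2(v_{n+1},p)\le d^2(x_{n+1},p)+t_{n+1}R^2$,
$$\tau\delta\rho_n^2\le d^2(v_n,p)-d^2(v_{n+1},p)+\frac{2R^2}{n+2}.$$
The sum in (3.4) has at most $N/2+1$ terms, so summation gives the first bound. If $N<2^{11}\kappa$, the first bound implies the second. From now on we assume $N\ge2^{11}\kappa$ and set
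$$\theta=(128\kappa N)^{-1/2}<\tfrac12,\qquad w_j=\theta(1-\theta)^j\quad(j\ge0).$$
Then $\sum_j w_j=1$ and $\sum_j j^2w_j\le2/\theta^2$.

**Step 2: an inequality for blocks of iterates.** Define
$$g_n(y)=d^2(v_n,y)+d^2(v_n,u)-d^2(u,y).$$
Then $g_n(v_n)=0$, and $g_n$ is $4R$-Lipschitz by Lemma 2.1. With $t=t_{n+1}$ we have $d(u,v_{n+1})=(1-t)d(u,x_{n+1})$. Strong convexity therefore gives
$$d^2(v_{n+1},y)\le(1-t)d^2(x_{n+1},y)+td^2(u,y)-td^2(u,v_{n+1}).$$
Since $t/(1-t)=2/n$, this and (2.1) imply
$$d^2(v_{n+1},y)+\frac2ng_{n+1}(y)\le(1-\tau)d^2(v_n,y)+\tau d^2(Tv_n,y)-\tau(1-\tau)\rho_n^2.\tag{3.5}$$

For $n\ge1$, let $\varphi_n,\psi_n,r_n,b_n$ be the objects of Lemma 3.4 for the sequence $y_j=v_{n+j}$, $j\ge0$. Put
$$V_n=\varphi_n(b_n),\qquad H_n=\sum_{j\ge0}\frac{2w_j}{n+j}\,g_{n+1+j},\qquad L_n=\varphi_n-\varphi_{n+1}-H_n.$$
Multiply (3.5) at index $n+j$ by $w_j$ and sum over $j$. The result is (3.3) with $L=L_n$. Thus, if $\ell_n$ is a Lipschitz constant of $L_n$,
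$$\frac{\tau\delta}2r_n^2\le L_n(b_n)+\kappa\ell_n^2.\tag{3.6}$$

**Step 3: the Lipschitz constant.** The function $H_n$ is $(8R/n)$-Lipschitz. Since $\varphi_n=\theta d^2(v_n,\cdot)+(1-\theta)\varphi_{n+1}$, we have
$$\varphi_n-\varphi_{n+1}=\theta\sum_jw_j\,[d^2(v_n,\cdot)-d^2(v_{n+1+j},\cdot)].$$
By Lemma 2.1 and Jensen's inequality, this function is Lipschitz with constant $2\theta\sqrt{\varphi_{n+1}(v_n)}$. Moreover, by the triangle inequality,
$$\begin{aligned}V_n&=\theta\,[d^2(v_n,b_n)+\varphi_{n+1}(b_n)]+(1-2\theta)\varphi_{n+1}(b_n)\\&\ge\frac\theta2\varphi_{n+1}(v_n)+(1-2\theta)V_{n+1}.\end{aligned}$$
We may therefore choose $\ell_n$ with
$$\ell_n^2\le8\theta^2\varphi_{n+1}(v_n)+\frac{128R^2}{n^2}\le16\theta(V_n-V_{n+1})+32\theta^2V_{n+1}+\frac{128R^2}{n^2}.\tag{3.7}$$

**Step 4: the value at $b_n$.** By Lemma 2.2 and the Lipschitz bound for $H_n$,
$$\begin{aligned}L_n(b_n)&\le V_n-V_{n+1}-d^2(b_n,b_{n+1})-H_n(b_{n+1})+\frac{8R}nd(b_n,b_{n+1})\\&\le V_n-V_{n+1}-H_n(b_{n+1})+\frac{16R^2}{n^2}.\end{aligned}\tag{3.8}$$
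Lemma 2.2 also gives
$$\sum_jw_jg_{n+1+j}(b_{n+1})=V_{n+1}+\varphi_{n+1}(u)-d^2(u,b_{n+1})\ge2V_{n+1}.$$
Now $0\le\frac2n-\frac2{n+j}\le\frac{2j}{n^2}$ and $|g_{n+1+j}(b_{n+1})|\le4R\,d(v_{n+1+j},b_{n+1})$. By the Cauchy–Schwarz inequality for sums,
$$H_n(b_{n+1})\ge\frac4nV_{n+1}-\frac{8\sqrt2R}{\theta n^2}\sqrt{V_{n+1}}\ge\frac{15}{4n}V_{n+1}-\frac{128R^2}{\theta^2n^3}.\tag{3.9}$$

**Step 5: summation.** Put $B=1+16\kappa\theta=1+\sqrt{2\kappa/N}\le7/6$. Inserting (3.7)–(3.9) in (3.6), we obtain
$$\frac{\tau\delta}2r_n^2\le B(V_n-V_{n+1})+\Big(32\kappa\theta^2-\frac{15}{4n}\Big)V_{n+1}+\frac{128R^2}{\theta^2n^3}+\frac{(128\kappa+16)R^2}{n^2}.$$
Let $n\le N$. Since $32\kappa\theta^2=1/(4N)$, the expression in large parentheses is at most $-7/(2n)\le-3B/n$. Also $128/\theta^2=16384\,\kappa N$ and $128\kappa+16\le130\kappa$. Hence
$$\frac{\tau\delta}2r_n^2\le B\Big[V_n-\Big(1+\frac3n\Big)V_{n+1}\Big]+\frac{16514\,\kappa NR^2}{n^3}.$$
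Multiply by $m_n=n(n+1)(n+2)$, which satisfies $(1+3/n)m_n=m_{n+1}$ and $n^3\le m_n\le6n^3$. The terms in square brackets then telescope. Since $V_1\le\varphi_1(p)\le R^2$, we get
$$\frac{\tau\delta}2\sum_{n=1}^Nm_nr_n^2\le7R^2+99084\,\kappa N^2R^2\le10^5\kappa N^2R^2.\tag{3.10}$$

Finally, $\theta N\ge4$. For $N/2\le i\le N$, the coefficient of $\rho_i^2$ in $\sum_{n\le N}m_nr_n^2$ is therefore at least
$$\sum_{N/4\le n\le i}m_n\theta(1-\theta)^{i-n}\ge\Big(\frac N4\Big)^3\big(1-e^{-\theta N/4}\big)\ge\frac{N^3}{128}.$$
By (3.10), the sum in (3.4) is at most $256\cdot10^5\kappa R^2/(\tau\delta N)$. This gives the second bound. $\square$

We have not tried to optimize the constants.

**Corollary 3.6.** *Suppose that $T:X\to X$ has a fixed point within distance $R$ of $u$.*

(a) *If $T$ is $k$-strictly pseudocontractive with $k<1/2$, then (1.3) with $\tau=1/4$ and $t_n=2/(n+1)$ satisfies*
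$$\min_{n\le N}\rho(v_n)\le3\cdot10^5\,R\,\min\Big\{\frac1{N\sqrt{1-2k}},\frac1{\sqrt N}\Big\}.$$

(b) *If $T$ is $k$-demimetric with $-1\le k<1$, then the sequence $q_1=u$, $q_{n+1}=S_{(1-k)/2}\,q_n$ satisfies*
$$\min_{n\le N}\rho(q_n)\le\frac{2R}{(1-k)\sqrt N}.$$

*Proof.* In (a) we have $\tau\delta>1/16$, and the sum in (3.4) has at least $N/2$ terms. Part (b) is the classical Mann estimate: summing (2.4) gives $\frac{(1-k)^2}4\sum_{n\le N}\rho(q_n)^2\le R^2$. $\square$

## 4 Extremal examples

We now show that no method improves on Corollary 3.6, apart from the constant in (a). We use the resisting oracle argument of Nemirovski and Yudin [16] in the following form.

**Lemma 4.1.** *Let $H$ be a Hilbert space and $H_0$ an infinite-dimensional subspace. Suppose that a mapping $T:H\to H$ is assigned to each orthonormal family $f_1,\dots,f_N$ in $H_0$. Suppose also that, whenever $1\le n\le N$ and $q\perp f_n,\dots,f_N$, the point $Tq$ is determined by $q,f_1,\dots,f_n$ and satisfies $\|q-Tq\|\ge\epsilon$. Then for every method there is a family for which $\min_{n\le N}\rho(q_n)\ge\epsilon$.*

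*Proof.* When the method has chosen $q_n$, pick a unit vector $f_n\in H_0$ orthogonal to $f_1,\dots,f_{n-1}$ and to $q_1,\dots,q_n$. All later vectors $f_i$ will also be orthogonal to $q_n$. So $Tq_n$ is already determined, and we return it to the method. After $N$ steps, all answers agree with the mapping of the completed family. $\square$

In the next two examples $u=0$, $c=1/\sqrt N$ and $p=c(f_1+\dots+f_N)$, so that $\|p\|=1$. The first is a step of the relaxation method for linear inequalities [17], built on the maximum function familiar from lower bounds in nonsmooth optimization [16].

**Example 4.2.** Let $k<1$ and $H=H_0=\ell^2$. Put $\beta(x)=\max_i(c-\langle x,f_i\rangle)$, let $i(x)$ be the least index attaining the maximum, and define
$$a(x)=\frac2{1-k}\max\{\beta(x),0\},\qquad Tx=x+a(x)f_{i(x)}.$$
Then $Tp=p$, and $T$ is $\Delta$-demiclosed and $k$-demimetric. If $k\ge1/2$, it is $k$-strictly pseudocontractive. Lemma 4.1 applies with $\epsilon=2/((1-k)\sqrt N)$.

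*Proof.* We have $\beta(p)=0$, so $Tp=p$. The residual $\rho=a$ is weakly continuous, so $T$ is $\Delta$-demiclosed.

Given $x,x'\in H$, write $a=a(x)$, $a'=a(x')$, $f=f_{i(x)}$ and $f'=f_{i(x')}$. If $a>0$, then
$$\langle x-x',f\rangle\le\beta(x')-\beta(x)\le\frac{1-k}2(a'-a).$$
So $2a\langle x-x',f\rangle\le(1-k)a(a'-a)$ in all cases. Adding the same inequality with $x$ and $x'$ exchanged gives
$$2\langle x-x',af-a'f'\rangle\le-(1-k)(a-a')^2.$$
Since $\langle f,f'\rangle\ge0$, it follows that
$$\begin{aligned}\|Tx-Tx'\|^2&\le\|x-x'\|^2-(1-k)(a-a')^2+a^2+a'^2\\&=\|x-x'\|^2+k(a+a')^2+2(1-2k)aa'.\end{aligned}$$
For $a'=0$ this is (1.2). For $k\ge1/2$ it implies (1.1).

Finally, let $x\perp f_n,\dots,f_N$. The terms with $i\ge n$ in the maximum all equal $c$. Hence $\beta(x)\ge c$ and $i(x)\le n$, and $Tx$ is determined by $x,f_1,\dots,f_n$. $\square$

The second example starts from the affine shift used for nonexpansive mappings (see [9]). We damp one coordinate of the shift and use the resulting slack in (1.1) to add a discontinuous component, which enlarges the residual.

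**Example 4.3.** Let $0\le k<1/2$, $H=\ell^2\times\ell^2$ and $H_0=\ell^2\times\{0\}$. We regard the $f_i$ as elements of the first factor. Put
$$s=\max\Big\{0,\frac{\eta N-k}{\eta N+k}\Big\},\qquad\xi(x)=\langle x,f_N\rangle-c,\qquad a(x)=\sqrt{2(1-s^2)}\,|\xi(x)|,$$
and define
$$Ux=(c-s\xi(x))f_1+\sum_{i<N}\langle x,f_i\rangle f_{i+1},\qquad T(x,y)=(Ux,\ a(x)e_m).$$
Here $m$ is the least index with $\|y-a(x)e_m\|\ge a(x)$, which exists as in Example 3.2. Then $T$ fixes $(p,0)$ and is $k$-strictly pseudocontractive. Lemma 4.1 applies with $\epsilon=\min\{1/(N\sqrt\eta),1/\sqrt N\}$.

*Proof.* Since $\xi(p)=0$ and $Up=p$, the point $(p,0)$ is fixed. Direct calculation gives $\langle x-Ux,f_1+\dots+f_N\rangle=(1+s)\xi(x)$. Together with the choice of $m$, this shows that
$$\rho(x,y)^2\ge\Big[\frac{(1+s)^2}N+2(1-s^2)\Big]\xi(x)^2.\tag{4.1}$$
The choice of $s$ ensures that
$$\eta(1-s^2)\le\frac{k(1+s)^2}N,\tag{4.2}$$
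with equality if $\eta N\ge k$. Since $\eta=1-2k$, (4.1) and (4.2) imply $a(x)^2\le2k\,\rho(x,y)^2$.

Write $a=a(x)$ and $a'=a(x')$. By Bessel's inequality,
$$\|Ux-Ux'\|^2\le\|x-x'\|^2-(1-s^2)(\xi(x)-\xi(x'))^2\le\|x-x'\|^2-\tfrac12(a-a')^2.$$
The second components of $T(x,y)$ and $T(x',y')$ are at squared distance at most $a^2+a'^2$. Therefore
$$\begin{aligned}\|T(x,y)-T(x',y')\|^2&\le\|x-x'\|^2+\tfrac12(a+a')^2\\&\le\|x-x'\|^2+k\,[\rho(x,y)+\rho(x',y')]^2,\end{aligned}$$
which implies (1.1).

Now let $x\perp f_n,\dots,f_N$. Then $\xi(x)=-c$ and $Ux=(1+s)cf_1+\sum_{i<n}\langle x,f_i\rangle f_{i+1}$. So $T(x,y)$ is determined by $(x,y)$ and $f_1,\dots,f_n$. To estimate the residual we distinguish two cases.

**Case 1:** $\eta N<k$. Then $s=0$, and (4.1) gives $\rho(x,y)^2\ge2/N$.

**Case 2:** $\eta N\ge k$. Then (4.1) and equality in (4.2) give
$$\rho(x,y)^2\ge\frac{(1+s)^2}{N^2}\Big(1+\frac{2k}\eta\Big)=\frac{(1+s)^2}{\eta N^2}\ge\frac1{\eta N^2}.\qquad\square$$

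*Proof of Theorem 1.2.* The upper bound in (a) is Corollary 3.6(a), and those in (b) and (c) follow from Corollary 3.6(b). The lower bound in (a) follows from Example 4.3, since $\ell^2\times\ell^2$ is isometric to $\ell^2$. The lower bounds in (b) and (c) follow from Example 4.2. $\square$

Our last example explains why Theorem 3.5 is restricted to a single mapping. It is the familiar slow convergence of alternating projections, applied to the algorithm of [5].

**Example 4.4.** Let $X=\mathbb R^2$ and $u=x_1=(1,0)$. Choose $\omega\in(0,\pi/4)$ with $\sin^22\omega=1/(2N)$, and let $A_\pm$ be the lines spanned by $(\cos\omega,\pm\sin\omega)$. In [5, Corollary 3.7], take $D=X$, let $h$ be the indicator function of $A_+$, and let $T$ be the projection onto $A_-$. Then, for every admissible choice of the parameters and every $n\le N$,
$$\max\{d(v_n,A_+),\,d(v_n,A_-)\}\ge\frac1{4\sqrt{2N}}.$$

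*Proof.* Both projections preserve the sector $W=\{(a,b):|b|\le a\tan\omega\}$. On $W$, each multiplies the first coordinate by at least $\cos2\omega$. One iteration uses each projection once and otherwise takes convex combinations. Hence $v_n\in W$, and its first coordinate is at least $(\cos2\omega)^{2(n-1)}\ge1/2$. The distances from $(a,b)\in W$ to the two lines add up to $2a\sin\omega\ge a\sin2\omega$, and the claim follows. $\square$

**Remark 4.5.** Theorem 3.5 gives the order $1/N$ for the root mean square of the residuals over $N/2\le n\le N$, and hence for the best iterate. We do not claim this order for the last iterate. We have also not determined the exact value of $\mathcal E_N(k)$ for $0<k<1/2$.
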